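\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\xh}{\widehat{x}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\head}[1]{\medskip\noindent\textbf{#1}}

\title{\textbf{Exact Step-Size and Accuracy Conditions\\ for Flexible Parallel Algorithms}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the step-sizes $\gamma_k$ and subproblem tolerances $\eps_k$ for which the selective parallel algorithm of Facchinei, Sagratella and Scutari is guaranteed to have only stationary limit points. For Lipschitz gradients and vanishing, nonsummable steps, the guarantee holds if and only if $\eps_k$ is dominated by a $\gamma$-summable sequence plus a $\gamma$-square-summable sequence \emph{of bounded variation}. Square summability alone is not enough. We also extend the convergence theorem to $\nu$-H\"older gradients, $0<\nu<1$. For nonincreasing schedules the exact conditions are then $\sum_k\gamma_k^{(1+\nu)/(1-\nu)}<\infty$ and $\sum_k\gamma_k\eps_k^{2/(2-\nu)}<\infty$. In particular, the original parameter rules are valid precisely when $\nu\ge 1/3$.
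\end{abstract}

\noindent\textbf{Keywords:} Parallel optimization, greedy block selection, inexact subproblems, H\"older gradient.

\section{Introduction}

Many large-scale problems in signal processing and machine learning have the form
\begin{equation}\label{eq:P}
\min_{x\in X}\ V(x)\triangleq F(x)+G(x),
\end{equation}
with $F$ smooth and possibly nonconvex, and $G$ convex and block separable. The method of Facchinei, Sagratella and Scutari \cite{FSS13,FSS15} solves one convex model per block, up to a distance $\eps_k$ from its minimizer. It then moves a greedily chosen set of blocks a fraction $\gamma_k$ of the way to the computed points. By \cite[Theorem 1]{FSS13}, all limit points are stationary provided that $\nabla F$ is Lipschitz, $\sum\gamma_k=\infty$, $\sum\gamma_k^2<\infty$, the tolerances are $O(\gamma_k)$ and shrink where the gradient is large, and, in the inexact case, $G$ is Lipschitz.

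Some of these requirements have been relaxed for related schemes. The condition $\sum\gamma_k\eps_k<\infty$ is used in \cite{SFSPP,NEXT}, and small constant steps are covered in \cite{RHLP,SS}. Larger errors can be accepted if the computed point must also decrease the model \cite{SS,YPLO}, which is a different test from the one considered here. Square-summable errors are known to suffice when they affect only the gradient, see e.g.\ \cite{MP}. Closest to our setting, Hu and Liu \cite{HL} allow square-summable distances to the subproblem solutions in a cyclic projected gradient method on compact sets, with Lipschitz gradients and without relaxation or block selection. H\"older gradients are usually handled by backtracking or by gradient-dependent steps \cite{Ya,BGPS}. For prescribed steps, the condition $\sum\gamma_k^{1+\nu}<\infty$ is available from the analysis of stochastic gradient methods \cite{LHLT}. All these are sufficient conditions.

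In this paper we keep the algorithm of \cite{FSS13} and prove a convergence theorem with the following features:
i) it contains \cite[Theorem 1]{FSS13}, and its stationarity conclusion needs Lipschitz continuity of neither $\nabla F$ nor $G$;
ii) for Lipschitz gradients, its accuracy condition is necessary and sufficient among \emph{all} tolerance sequences;
iii) that condition is strictly weaker than summability and, for bounded tolerances, strictly stronger than square summability, so the result of \cite{HL} does not carry over to greedy selection;
and iv) for H\"older gradients, its step-size and accuracy conditions are both necessary and sufficient among nonincreasing schedules.

Two ideas are borrowed. Evaluating the objective at exact subproblem solutions rather than at the iterates comes from \cite{FGP,HL}; we use a blockwise averaged version of it. Our counterexamples rest on Whitney's function that is nonconstant on an arc of critical points \cite{Wh}, which has been used to obtain pathological gradient and subgradient dynamics in \cite{Hu,RZ}.

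\section{Problem Definition}

In Problem \eqref{eq:P}, $X=X_1\times\dots\times X_N\subseteq\R^n$ and $x=(x_1,\dots,x_N)$. We write $\nabla_iF$ for the gradient with respect to $x_i$, and $r_+=\max\{r,0\}$. We fix $\nu\in(0,1]$ and set
\[
\omega(r)\triangleq\max\{r,r^\nu\},\qquad p\triangleq\frac{2}{2-\nu}\in(1,2],\qquad \kappa\triangleq\frac{1+\nu}{1-\nu}\quad(\text{if }\nu<1).
\]
Our assumptions are as follows.
\begin{description}
\item[\rm(A1)] The sets $X_i$ are nonempty, closed and convex.
\item[\rm(A2)] $F$ is continuously differentiable in a neighborhood of $X$.
\item[\rm(A3)] $\|\nabla F(x)-\nabla F(y)\|\le L\,\omega(\|x-y\|)$ for all $x,y\in X$, with $L>0$.
\item[\rm(A4)] $G(x)=\sum_i g_i(x_i)$, where each $g_i:X_i\to\R$ is convex and continuous.
\item[\rm(A5)] $V$ is coercive on $X$.
\end{description}
The exponent $\nu$ distinguishes two classes of problems.

\noindent$\bullet$ $\nu=1$ is the class of \cite{FSS13}, which includes the Lasso and sparse logistic regression.

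\noindent$\bullet$ $\nu<1$ is a larger class. It includes robust regression, where $F(x)=\|Ax-b\|_{1+\nu}^{1+\nu}$ and $G(x)=\|x\|_1$.

\smallskip
A point $x\in X$ is \emph{stationary} if $\ip{\nabla F(x)}{y-x}+G(y)-G(x)\ge0$ for all $y\in X$.

\section{Main Results}

We first recall the ingredients of the method.

\head{The block models.} For $x\in X$ and $z\in X_i$, let
\[
h_i(z;x)\triangleq P_i(z;x)+\frac{\tau_i}{2}(z-x_i)^TQ_i(x)(z-x_i),\qquad
\xh_i(x)\triangleq\operatorname*{argmin}_{z\in X_i}\ h_i(z;x)+g_i(z).
\]
With gradients taken in $z$, we require:
\begin{description}
\item[\rm(P1)] $P_i(\cdot\,;x)$ is convex and $C^1$ on $X_i$.
\item[\rm(P2)] $\nabla P_i(x_i;x)=\nabla_iF(x)$.
\item[\rm(P3)] $\|\nabla P_i(z;x)-\nabla P_i(x_i;x)\|\le L_P\,\omega(\|z-x_i\|)$.
\item[\rm(A6)] $\tau_i\ge0$; $Q_i(x)$ is symmetric positive semidefinite with $\|Q_i(x)\|\le L_Q(1+\|x\|)$; and all $h_i(\cdot\,;x)$ are strongly convex with a common modulus $\mu>0$.
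\end{description}
The models need not depend continuously on $x$. In \cite{FSS13}, $Q_i$ and $\nabla P_i(z;\cdot)$ are Lipschitz, the latter uniformly in $z$ (see Lemma 2 there). The first property gives the growth bound in (A6). The second gives (P3), because with $x'=(z,x_{-i})$ we have
\[
\nabla P_i(z;x)-\nabla P_i(x_i;x)=[\nabla P_i(z;x)-\nabla P_i(z;x')]+[\nabla_iF(x')-\nabla_iF(x)].
\]

\head{The selection rule.} Blocks are ranked by functions $E_i$ satisfying
\begin{equation}\label{eq:E}
\underline s\,\|\xh_i(x)-x_i\|\le E_i(x)\le\bar s\,\|\xh_i(x)-x_i\|,\qquad 0<\underline s\le\bar s .
\end{equation}

\begin{center}
\begin{minipage}{0.92\textwidth}
\hrule\smallskip
\textbf{Algorithm 1: Inexact Parallel Algorithm \cite{FSS13}}
\smallskip\hrule\smallskip
\textbf{Data:} $x^0\in X$, $\rho\in(0,1]$, steps $\{\gamma_k\}$, tolerances $\{\eps_k\}$. For $k=0,1,\dots$:

\texttt{(S.1)} Stop if $x^k$ is stationary.

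\texttt{(S.2)} For each $i$, find $z_i^k\in X_i$ whose error $e_i^k\triangleq z_i^k-\xh_i(x^k)$ satisfies $\|e_i^k\|\le\eps_k$.

\texttt{(S.3)} Pick any set $S^k$ containing an index $i$ with $E_i(x^k)\ge\rho\max_jE_j(x^k)$.

\texttt{(S.4)} Set $x_i^{k+1}=x_i^k+\gamma_k(z_i^k-x_i^k)$ for $i\in S^k$, and $x_i^{k+1}=x_i^k$ otherwise.
\smallskip\hrule
\end{minipage}
\end{center}

Block-dependent tolerances are covered by taking their maximum. A \emph{run} is any infinite sequence that Algorithm 1 can generate. All proofs are in the Appendix.

\begin{theorem}\label{th:main}
Let $\{x^k\}$ be a run under (A1)--(A6) and (P1)--(P3). Suppose that
\begin{itemize}
\item[i)] $\gamma_k\in(0,1]$ and $\sum_k\gamma_k=\infty$;
\item[ii)] $\limsup_k\gamma_k<2\mu/L$ if $\nu=1$, and $\sum_k\gamma_k^\kappa<\infty$ if $\nu<1$;
\item[iii)] there are numbers $\delta_k\ge0$ such that
\begin{equation}\label{eq:C}
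\sum_k\Big[\gamma_k(\eps_k-\delta_k)_++\gamma_k\delta_k^{\,p}+|\delta_{k+1}-\delta_k|\Big]<\infty .
\end{equation}
\end{itemize}
Then the following hold.
\begin{itemize}
\item[(a)] Every limit point of $\{x^k\}$ is stationary.
\item[(b)] Unless $\|x^k\|\to\infty$, the run is bounded, $V(x^k)$ converges, and $\sum_k\gamma_k\|\xh(x^k)-x^k\|^2<\infty$.
\item[(c)] The run is bounded if $V(x)\ge a\|x\|-a'$ on $X$ for some $a>0$ and $a'\in\R$. It is also bounded if $G$ is Lipschitz on $X$ and $\sum_k\gamma_k\sum_{i\in S^k}\|e_i^k\|\,(1+\|\nabla_iF(x^k)\|)<\infty$.
\end{itemize}
\end{theorem}

\head{On the relation to \cite{FSS13}.} That paper assumes $\nu=1$, $\sum\gamma_k^2<\infty$ and $\|e_i^k\|\le\gamma_k\alpha_1\min\{\alpha_2,1/\|\nabla_iF(x^k)\|\}$. These imply ii), iii) with $\delta_k=0$, and the summability condition in (c). As in \cite{FSS13}, the Lipschitz property of $G$ is not used if the errors eventually vanish. The original theorem is therefore recovered, including the existence of limit points. The first condition in (c) places no further restriction on $G$ or on the errors. It holds if $X$ is bounded, if $V$ is convex, or if $F$ is bounded below and $G$ is a norm.

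\head{On the choice of the tolerances.} If $\{\eps_k\}$ is nonincreasing, then
\begin{equation}\label{eq:mono}
\text{iii) holds}\iff\sum_k\gamma_k\eps_k^{\,p}<\infty .
\end{equation}
For one direction take $\delta_k=\eps_k$. For the other use $\eps_k^p\le2\delta_k^p+2\eps_0^{p-1}(\eps_k-\delta_k)_+$.

The analysis also gives a finite-horizon bound. Let $\nu=1$, let $X$ be bounded, and let $\gamma_k\equiv\gamma<2\mu/L$. By Lemma \ref{lem:key} and \eqref{eq:greedy} below, $K$ iterations with the constant tolerance $\eps_k=\delta_k=1/(2\sqrt K)$ give $\min_{k<K}\|\xh(x^k)-x^k\|=O(1/\sqrt K)$. Thus the subproblems need only be solved to the order of the target residual.

\section{Sharpness Results}

The \emph{basic scheme} is Algorithm 1 with scalar blocks, $P_i$ the linearization of $F$, $\tau_i=1$, $Q_i=1$, $E_i(x)=|\xh_i(x)-x_i|$ and $\rho=1$. Its runs are admissible for every smaller $\rho$ as well. We say that a run \emph{fails} if it is bounded and has a nonstationary limit point. All instances below have $X=\R^n$ and satisfy (A1)--(A5) and the growth condition in Theorem \ref{th:main}(c).

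\begin{theorem}\label{th:lip}
Let $\nu=1$. There is a single instance of \eqref{eq:P}, with $G$ piecewise linear, that has the following property. If $\{\gamma_k\}$ satisfies i), $\gamma_k\le1/4$ for all large $k$, and $\{\eps_k\}$ violates iii), then the basic scheme has a failing run.
\end{theorem}

\begin{theorem}\label{th:hol}
Let $\nu<1$, let $\{\gamma_k\}$ and $\{\eps_k\}$ be nonincreasing, and let i) hold. In each of the following cases there is an instance on which the basic scheme has a failing run that updates all blocks at every iteration.
\begin{itemize}
\item[(a)] $\sum_k\gamma_k^\kappa=\infty$. Here one can take $G=0$ and $e^k=0$, so that the run is plain gradient descent.
\item[(b)] $\sum_k\gamma_k\eps_k^{\,p}=\infty$.
\end{itemize}
\end{theorem}

Consider the guarantee that all limit points are stationary, for all instances and all runs, and assume i). For $\nu=1$ and $\gamma_k\to0$, it holds \emph{if and only if} iii) holds. For $\nu<1$ and nonincreasing schedules, it holds \emph{if and only if} ii) and iii) hold.

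\head{Example \#1 -- Polynomial schedules.} Let $\gamma_k=(k+1)^{-\alpha}$ and $\eps_k=(k+1)^{-\beta}$, with $0<\alpha\le1$ and $\beta\ge0$. The guarantee holds exactly when
\[
\alpha>\frac{1-\nu}{1+\nu}\qquad\text{and}\qquad\beta>(1-\alpha)\Big(1-\frac\nu2\Big).
\]
By comparison, \cite{FSS13} requires $\nu=1$ and $\beta\ge\alpha>1/2$, and $\sum\gamma_k\eps_k<\infty$ requires $\beta>1-\alpha$.

\head{Example \#2 -- The rules of \cite{FSS13}.} If $\nu\ge1/3$, then $\sum\gamma_k^2<\infty$ implies ii), so those rules remain valid. If $\nu<1/3$, the steps $\gamma_k=(k+1)^{-1/\kappa}$ are square summable, and yet Theorem \ref{th:hol}(a) applies. The particular steps recommended in \cite{FSS13} decrease like $1/k$. They work for every $\nu>0$, and they tolerate $\eps_k=(\log(k+2))^{-\beta}$ exactly when $\beta>1-\nu/2$.

\head{Example \#3 -- Exact iterations can do harm.} Let $\nu=1$ and let $\gamma_k\equiv\gamma$ be small. By \eqref{eq:mono}, the tolerances $1,\frac12,\frac13,\dots$ are safe. Now separate them by exact iterations: set $\eps_k=1/l$ if $k=l^2$ with $l\ge1$, and $\eps_k=0$ otherwise. On the range $l^2\le k<(l+1)^2$, any sequence $\delta_k$ starts below $1/(2l)$, or falls by at least $1/(4l)$, or stays above $1/(4l)$. In each case the range contributes at least $\gamma/(8l)$ to \eqref{eq:C}. Hence a failing run exists, although $\sum\eps_k^q<\infty$ for every $q>1$. The cause is that an error can remain in an unselected block and bias the other blocks for a long time.

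\section{Conclusions}

We have identified the exact accuracy requirement of the selective parallel algorithm for Lipschitz gradients, and its exact step-size and accuracy requirements for H\"older gradients with nonincreasing schedules. The necessity statements concern the worst case over the instances, errors and selections that the algorithm permits. For $\nu<1$ and nonmonotone schedules we have proved sufficiency only.

\section{Appendix: Proofs}

We write $d^k\triangleq\xh(x^k)-x^k$, $D_k^2\triangleq\sum_{i\in S^k}\|d_i^k\|^2$ and $t_k\triangleq\sum_{l<k}\gamma_l$. We call $t_k$ the \emph{time} of iteration $k$. The letter $C$ denotes constants that may change from line to line. By \eqref{eq:E} and (S.3),
\begin{equation}\label{eq:greedy}
\|d^k\|\le\frac{\sqrt N\,\bar s}{\rho\,\underline s}\,D_k .
\end{equation}

\subsection{Intermediate results}

Given numbers $\delta_k\ge0$, put
\[
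b_k\triangleq\gamma_k(\eps_k-\delta_k)_++|\delta_{k+1}-\delta_k|,\qquad
B_k\triangleq b_k+\gamma_k\delta_k^p+\gamma_k^\kappa ,
\]
where the term $\gamma_k^\kappa$ is omitted if $\nu=1$.

\begin{lemma}\label{lem:key}
Fix $\bar\gamma\in(0,1]$ with $\bar\gamma<2\mu/L$. There are $\beta,C>0$, depending only on $\bar\gamma$, the problem and the models, with the following property. Let $k_0<K$, let $\gamma_k\le\bar\gamma$ for $k_0\le k<K$, and let $T\triangleq\delta_{k_0}+\sum_{k=k_0}^{K-1}B_k\le1$. Then some $y\in X$ satisfies $\|y-x^K\|\le CT$ and
\[
V(y)+\beta\sum_{k=k_0}^{K-1}\gamma_kD_k^2\le V(x^{k_0})+CT\Big(1+\max_{k_0\le k<K}\|x^k\|\Big).
\]
\end{lemma}

\begin{proof}
Sums over $k$ run from $k_0$ to $K-1$. Let $\Sigma=\sum_k\gamma_kD_k^2$ and $\Lambda=1+\max_{k_0\le k\le K}\|x^k\|$. Fix $\eta\in(0,1)$ so small that
\[
2\beta\triangleq(1-\eta)\mu-L\bar\gamma/2-2\eta>0 .
\]
For $k_0\le k\le K$ we have $\delta_k\le T\le1$ and $\|\nabla F(x^k)\|\le C\Lambda$. Also $b_k\le1$ for $k_0\le k<K$.

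\emph{Step 1: the Taylor remainder.} With $s_k=D_k+\sqrt N\delta_k$,
\begin{equation}\label{eq:step}
\|x^{k+1}-x^k\|\le\gamma_ks_k+\sqrt N\,b_k,\qquad s_k^2\le2D_k^2+2N\delta_k^p .
\end{equation}
By (A3), the first-order remainder of $F$ over a step of length $r$ is at most $Lr^2/2$ if $\nu=1$, and at most $Lr^2/2+Lr^{1+\nu}$ if $\nu<1$. In the second case, Young's inequality gives, for any $\eta'>0$,
\[
(\gamma_ks_k)^{1+\nu}=(\gamma_ks_k^2)^{\frac{1+\nu}2}\,\gamma_k^{\frac{1+\nu}2}\le\eta'\gamma_ks_k^2+C_{\eta'}\gamma_k^\kappa .
\]
Using only $\gamma_k\le\bar\gamma$ and $\delta_k,b_k\le1$, we obtain in both cases
\begin{equation}\label{eq:taylor}
F(x^{k+1})\le F(x^k)+\ip{\nabla F(x^k)}{x^{k+1}-x^k}+\Big(\frac{L\bar\gamma}2+\eta\Big)\gamma_kD_k^2+CB_k .
\end{equation}

\emph{Step 2: an error-free companion sequence.} Let $\gamma_{ik}=\gamma_k$ if $i\in S^k$, and $\gamma_{ik}=0$ otherwise. Define $y^k\in X$ by
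\[
y^{k_0}=x^{k_0},\qquad y_i^{k+1}=(1-\gamma_{ik})y_i^k+\gamma_{ik}\xh_i(x^k).
\]
Then $u^k=x^k-y^k$ satisfies $u_i^{k+1}=(1-\gamma_{ik})u_i^k+\gamma_{ik}e_i^k$.

We split $u^k=v^k+q^k$ as follows. Set $v^{k_0}=0$, and let $v_i^{k+1}$ be the projection of $(1-\gamma_{ik})v_i^k+\gamma_{ik}e_i^k$ onto the ball of radius $\delta_{k+1}$ about the origin. The vector being projected has norm at most $\delta_k+\gamma_k(\eps_k-\delta_k)_+$, so the projection moves it by at most $b_k$. Hence
\begin{equation}\label{eq:v}
\|v_i^k\|\le\delta_k,\qquad\|v_i^{k+1}-v_i^k\|\le2\gamma_k\delta_k+2b_k,\qquad\|q_i^{k+1}-(1-\gamma_{ik})q_i^k\|\le b_k .
\end{equation}
The last bound gives $\|q_i^{k+1}\|+\gamma_{ik}\|q_i^k\|\le\|q_i^k\|+b_k$. Summing, we get
\begin{equation}\label{eq:q}
\|q_i^k\|\le T,\qquad\sum_k\gamma_{ik}\|q_i^k\|\le T,\qquad\sum_k\|q_i^{k+1}-q_i^k\|\le2T .
\end{equation}
Since $\|u_i^k\|^p\le2\delta_k^p+2\|q_i^k\|$, it follows that
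\begin{equation}\label{eq:u}
\|u_i^k\|\le2T,\qquad\sum_k\gamma_{ik}\|u_i^k\|^p\le4T .
\end{equation}

\emph{Step 3: descent along the companion sequence.} Let $A_i^k=\nabla h_i(\xh_i(x^k);x^k)-\nabla_iF(x^k)$. The optimality condition for $\xh_i(x^k)$ reads
\begin{equation}\label{eq:VI}
\ip{\nabla_iF(x^k)}{\xh_i(x^k)-z}+g_i(\xh_i(x^k))-g_i(z)\le-\ip{A_i^k}{\xh_i(x^k)-z}\qquad\forall z\in X_i .
\end{equation}
Drop the indices $i,k$ for a moment. By (P1), (P2) and (A6), $\ip Ad\ge\max\{\mu\|d\|^2,\tau d^TQd\}$. We use (P3), the bound $\|u\|^2\le2\|u\|^p$, and Young's inequality with the exponent pairs $(2,2)$ and $(2/\nu,p)$. This gives
\[
|\ip Au|\le L_P\,\omega(\|d\|)\|u\|+(\tau d^TQd)^{1/2}(\tau u^TQu)^{1/2}\le\eta\ip Ad+C\Lambda\|u\|^p .
\]
Take $z=y_i^k$ in \eqref{eq:VI}, so that $\xh_i(x^k)-z=d_i^k+u_i^k$. Multiply by $\gamma_{ik}$, use the convexity of $g_i$, and sum over $i$ and $k$. By \eqref{eq:u},
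\begin{equation}\label{eq:ydesc}
\sum_k\ip{\nabla F(x^k)}{y^{k+1}-y^k}+G(y^K)-G(x^{k_0})\le-(1-\eta)\mu\Sigma+C\Lambda T .
\end{equation}

\emph{Step 4: the contribution of the errors.} We claim that
\begin{equation}\label{eq:work}
\sum_k\ip{\nabla F(x^k)}{u^{k+1}-u^k}\le\eta\Sigma+C\Lambda T .
\end{equation}
By \eqref{eq:q}, the part due to $q$ is at most $C\Lambda T$. For the part due to $v$ we sum by parts against an averaged gradient. Let $w^{k_0}=\nabla F(x^{k_0})$ and $w^{k+1}=(1-\gamma_k)w^k+\gamma_k\nabla F(x^k)$. Then
\begin{equation}\label{eq:parts}
\begin{split}
\ip{\nabla F(x^k)}{v^{k+1}-v^k}={}&\ip{w^{k+1}}{v^{k+1}}-\ip{w^k}{v^k}\\
&+\ip{\nabla F(x^k)-w^k}{(1-\gamma_k)(v^{k+1}-v^k)-\gamma_kv^k}.
\end{split}
\end{equation}
The recursion expresses $w^k$ as a convex combination $\sum_{l=k_0}^k\lambda_{kl}\nabla F(x^l)$. Put $\ell_k=\sum_l\lambda_{kl}\|x^k-x^l\|\le2\Lambda$. By (A3) and Jensen's inequality, $\|\nabla F(x^k)-w^k\|\le L(\ell_k+\ell_k^\nu)$. By \eqref{eq:v} and Young's inequality, the last term of \eqref{eq:parts} is therefore at most
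\[
C\gamma_k\delta_k(\ell_k+\ell_k^\nu)+C\Lambda b_k\le\frac\eta2\gamma_k\ell_k^2+C\Lambda B_k .
\]
Next, $\ell_{k_0}=0$ and $\ell_{k+1}\le(1-\gamma_k)\ell_k+\|x^{k+1}-x^k\|$. For nonnegative numbers, $\ell\le r+r'$ implies $\ell^2\le r^2+2r'\ell$. So \eqref{eq:step} and the convexity of the square yield
\[
\ell_{k+1}^2\le(1-\gamma_k)\ell_k^2+\gamma_ks_k^2+C\Lambda b_k,
\qquad\text{whence}\qquad
\sum_k\gamma_k\ell_k^2\le2\Sigma+C\Lambda T .
\]
The other terms of \eqref{eq:parts} telescope to $\ip{w^K}{v^K}\le C\Lambda T$. This proves \eqref{eq:work}.

\emph{Step 5: conclusion.} Sum \eqref{eq:taylor} and insert \eqref{eq:ydesc} and \eqref{eq:work}:
\[
F(x^K)+G(y^K)+2\beta\Sigma\le V(x^{k_0})+C\Lambda T .
\]
By \eqref{eq:u}, $\|y^K-x^K\|\le CT$, and so $F(y^K)\le F(x^K)+C\Lambda T$. It remains to remove $\|x^K\|$ from $\Lambda$. By \eqref{eq:step}, $\|x^K\|\le\|x^{K-1}\|+\gamma_{K-1}D_{K-1}+C$, and $CT\gamma_{K-1}D_{K-1}\le\beta\Sigma+C'T$. The lemma follows with $y=y^K$.
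\end{proof}

The next lemma locates the errors of a sequence that violates iii). A \emph{cell of level} $j\ge3$ is an interval $I=[l2^j,(l+1)2^j)$ with $l\in\{0,1,\dots\}$. Its \emph{weight} is $a_I=2^{-j}$. It is \emph{heavy} if
\[
\sum_{k:\,t_k\in I}\gamma_k(\eps_k-a_I)_+\ge a_I .
\]

\begin{lemma}\label{lem:cells}
Let $\nu=1$ and let i) hold. If iii) is violated, the heavy cells have infinite total weight.
\end{lemma}

\begin{proof}
Suppose that the total weight $H$ is finite; we verify iii). We may assume that some $\eps_k$ is positive. Then $[0,2^j)$ is heavy for all large $j$, so each $t_k$ lies in a shortest heavy cell $I_k$. Let $\delta_k$ be the sum of $2a_I$ over the heavy cells $I$ containing $t_k$. Then
\[
2a_{I_k}\le\delta_k\le4a_{I_k},\qquad\sum_k|\delta_{k+1}-\delta_k|\le4H .
\]
Since $\sum_{t_k\in I}\gamma_k\le2/a_I$, we also have $\sum_k\gamma_k\delta_k^2\le32H$.

Only finitely many $k$ have $I_k$ of level $3$. If $I$ is a heavy cell of higher level, the times $t_k$ with $I_k=I$ lie in halves of $I$ that are not heavy. These halves have weight $2a_I\le\delta_k$. Such $k$ therefore contribute at most $4a_I$ to $\sum_k\gamma_k(\eps_k-\delta_k)_+$, and this sum is finite.
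\end{proof}

\begin{lemma}[Whitney arc]\label{lem:arc}
For each $\nu\in(0,1]$ there are $m\in\mathbb N$, $c_0>0$, a curve $\Gamma:[0,1]\to\R^m$ with $\Gamma(0)=0$, and a function $W:\R^m\to[-1,1]$ with bounded $\nu$-H\"older gradient, such that
\[
c_0|\theta-\theta'|^{\frac1{1+\nu}}\le\|\Gamma(\theta)-\Gamma(\theta')\|\le|\theta-\theta'|^{\frac1{1+\nu}},
\]
$\nabla W=0$ on the curve, $W=-1$ near $\Gamma(0)$, and $W=1$ near $\Gamma(1)$.
\end{lemma}

\begin{proof}
By Assouad's theorem \cite{As}, for $0<\alpha<1$ the interval $[0,1]$ with the metric $|\theta-\theta'|^\alpha$ has a bi-Lipschitz embedding into some $\R^m$. Translating and scaling gives $\Gamma$.

We use the following case of Whitney's extension theorem \cite[Ch.~VI, Theorem 4]{St}. If $Z\subset\R^m$ is compact and $|f(z)-f(z')|\le C\|z-z'\|^{1+\nu}$ on $Z$, then $f$ extends to a $C^1$ function on $\R^m$ whose gradient is bounded, is $\nu$-H\"older, and vanishes on $Z$. Apply this to $f(\Gamma(\theta))=\theta$. Then compose $f$ with a smooth map $\R\to[-1,1]$ that equals $-1$ on $(-\infty,1/3]$ and $1$ on $[2/3,\infty)$.
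\end{proof}

\begin{lemma}\label{lem:glue}
Let $f_k$ be smooth functions on $\R^n$ with pairwise disjoint supports, and let $r_k>0$ tend to zero. Suppose that $|f_k|\le Cr_k^{1+\nu}$, $\|\nabla f_k\|\le Cr_k^\nu$ and $\|\nabla^2f_k\|\le Cr_k^{\nu-1}$. Then $\sum_kf_k$ is bounded and has a bounded $\nu$-H\"older gradient.
\end{lemma}

\begin{proof}
The series and the series of gradients converge uniformly. Moreover,
\[
\|\nabla f_k(x)-\nabla f_k(y)\|\le C\min\{2r_k^\nu,\ r_k^{\nu-1}\|x-y\|\}\le2C\|x-y\|^\nu ,
\]
and for given $x,y$ at most two of these differences are nonzero.
\end{proof}

\subsection{Proof of Theorem \ref{th:main}}

By \eqref{eq:C} the sequence $\{\delta_k\}$ converges, and by i) its limit is zero. Hence $T_{k_0}\triangleq\delta_{k_0}+\sum_{k\ge k_0}B_k\to0$. By ii), Lemma \ref{lem:key} applies with a fixed $\bar\gamma$ to all large $k_0$ and all $K>k_0$.

\emph{(b).} Suppose that $\|x^{k_0}\|\le R_0$ for infinitely many $k_0$. Let $V_0$ be the maximum of $V$ over $\{x\in X:\|x\|\le R_0\}$. By (A5), there is $R\ge R_0$ such that $V(y)\le V_0+1$ implies $\|y\|\le R$. Choose one of these $k_0$ so large that $CT_{k_0}(R+2)\le1$, with $C$ as in the lemma. If $\|x^k\|\le R+1$ for $k_0\le k<K$, the lemma gives $V(y)\le V_0+1$, and so $\|x^K\|\le R+1$. By induction, the run is bounded.

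Since $V$ is uniformly continuous on bounded subsets of $X$, the lemma now gives
\[
\sup_{K>k_0}V(x^K)\le V(x^{k_0})+o(1)\qquad(k_0\to\infty).
\]
Thus $\limsup V(x^k)\le\liminf V(x^k)$. The lemma also gives $\sum\gamma_kD_k^2<\infty$, and \eqref{eq:greedy} completes the proof of (b).

\emph{(a).} Let $\bar x$ be a limit point, so that (b) applies. Let $\Pi(z)=\operatorname{argmin}_{y\in X}\{G(y)+\frac12\|y-z\|^2\}$, which is a nonexpansive map. The function $\mathcal R(x)=\|x-\Pi(x-\nabla F(x))\|$ is continuous and vanishes exactly at the stationary points. By \eqref{eq:VI}, $\xh(x^k)=\Pi(\xh(x^k)-\nabla F(x^k)-A^k)$. Hence, by (P3), (A6) and \eqref{eq:greedy},
\[
\mathcal R(x^k)\le2\|d^k\|+\|A^k\|\le C\omega(D_k).
\]
Suppose that $\mathcal R(\bar x)>0$. Then there is $r>0$ such that $D_k$ is bounded away from zero on $\mathcal K=\{k:\|x^k-\bar x\|\le2r\}$. Consequently $\sum_{\mathcal K}\gamma_k$ and $\sum_{\mathcal K}\gamma_kD_k$ are finite. By \eqref{eq:step}, so is $\sum_{\mathcal K}\|x^{k+1}-x^k\|$. By i), infinitely many $k$ lie outside $\mathcal K$, while $\|x^k-\bar x\|\le r$ infinitely often. Each passage from the ball of radius $r$ to the exterior of the ball of radius $2r$ adds at least $r$ to the last sum. This is a contradiction.

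\emph{(c).} Under the growth condition, fix a large $k_0$ with $CT_{k_0}\le a/2$. The lemma gives $\|x^K\|\le C'+\frac12\max_{k_0\le k<K}\|x^k\|$ for all $K>k_0$, so the run is bounded.

Under the second condition, let $L_G$ be the Lipschitz constant of $G$. Combine \eqref{eq:taylor}, the convexity of $g_i$, and \eqref{eq:VI} with $z=x_i^k$. For large $k$,
\[
V(x^{k+1})\le V(x^k)+\gamma_k\sum_{i\in S^k}\|e_i^k\|\big(L_G+\|\nabla_iF(x^k)\|\big)+CB_k .
\]
Thus $V(x^k)$ is bounded above, and (A5) applies. If $e^k=0$, the middle term is absent and $L_G$ is not needed. \qed

\subsection{Proof of Theorem \ref{th:lip}}

From now on the letters $u,v,s$ denote coordinates of $x$.

\head{Laps and slides.} All our instances contain a term $\lambda W(c)\cos\phi$, with $\lambda\in(0,1]$ and $W,\Gamma$ from Lemma \ref{lem:arc}. The vector $c$ follows a target $\Gamma(\theta)$, and the run repeats the following \emph{lap}:
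\begin{center}
$\theta$ goes from $0$ to $1$ at $\phi=0$;\quad $\phi$ slides to $\pi$;\quad $\theta$ returns to $0$ at $\phi=\pi$;\quad $\phi$ slides to $0$.
\end{center}
To \emph{advance} $\theta$ means to move it in the current direction, stopping at the endpoint. During the first slide $W(c)=1$, and we set
\begin{equation}\label{eq:slide}
\phi_{k+1}=\min\{\pi,\ \phi_k+\gamma_k\lambda\sin\phi_k+\varrho_k\},\qquad\text{where }\varrho_k\in[0,1],\quad\sum_k\varrho_k=\infty .
\end{equation}
Since $\phi+\sin\phi\le\pi$ on $[0,\pi]$, this differs from the exact gradient step by at most $\varrho_k$. The slide ends after finitely many steps. Its increments are at most $2$, so it visits $[\pi/8,7\pi/8]$. The second slide, during which $W(c)=-1$, is the mirror image. A bounded run with infinitely many laps thus has a limit point at which $W(c)\sin\phi\ne0$. In our instances $G$ is locally independent of $\phi$ there and $\partial F/\partial\phi\ne0$, so such a run fails.

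\head{The instance.} Take $W,\Gamma$ for $\nu=1$. Let $x=(u,\phi,s,v_1,\dots,v_m)$ and $c_i=v_i-s/4$. Let $F$ be the product of
\[
\lambda W(c)\cos\phi-u\Big(4s+2\sum_iv_i\Big)
\]
with a smooth compactly supported function that equals $1$ on $[-7,7]^{m+3}$. Let
\[
G(x)=(25+12m)|u|+(|\phi|-7)_++(|s|-7)_++\sum_i(|v_i|-7)_+ .
\]
Write $\xi=\lambda\cos\phi\,\nabla W(c)$ and $r=\|c-\Gamma(\theta)\|_\infty$. Fix $\lambda$ so small that $\|\xi\|_1\le\min\{1,r\}/40$ for all $c,\phi,\theta$.

The run will keep $0<|u|\le1/32$ and all other coordinates in $[-6,6]$. In this region the components of $\xh(x)-x$ are
\[
d_u=-u,\qquad d_\phi=\lambda W(c)\sin\phi,\qquad d_s=4u+\tfrac14\textstyle\sum_i\xi_i,\qquad d_{v_i}=2u-\xi_i .
\]
In particular, no iterate is stationary.

\head{Three kinds of steps.} We always select $s$ and $\phi$. Errors are made only in $u$ and, during slides, in $\phi$. The increment of $c_i$ is then $\gamma_k(\pm u+\zeta_i)$ with $|\zeta_i|\le r/20$, and the sign is $+$ exactly when $v_i$ is selected. Let $r'$ be the value of $r$ after the step.

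\noindent$\bullet$ A \emph{full step} selects all $v_i$. Since $4d_s+\sum_id_{v_i}=(16+2m)u$, one of $|d_s|,|d_{v_i}|$ is at least $|d_u|$. So (S.3) holds whether or not $u$ is selected, and
\begin{equation}\label{eq:full}
r'\le(1+\gamma_k/20)\,r+\gamma_k|u| .
\end{equation}

\noindent$\bullet$ A \emph{steering step} is used only when $r\le3|u|$. Then $3\le d_s/u\le5$ and $|d_{v_i}|\le3|u|$, so (S.3) holds whatever else is selected. We select the $v_i$ so that each term $\pm u$ points from $c_i$ towards $\Gamma_i(\theta)$. This gives
\begin{equation}\label{eq:steer}
r'\le\max\{r-\gamma_k|u|/2,\ 3\gamma_k|u|/2\}.
\end{equation}

\noindent$\bullet$ An \emph{idle step} is a steering step in which $u$ is selected and computed exactly, so that it is multiplied by $1-\gamma_k$. If $\gamma_k\le1/4$, it preserves the inequality $r\le|u|/2$, by \eqref{eq:steer}. Any succession of idle steps moves $s$ by at most five times the initial value of $|u|$.

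\head{Initialization.} Start from $x^0=(u_0,0,\dots,0)$ and $\theta=0$. Take steering steps without selecting $u$ until all remaining $\gamma_k$ are at most $1/4$, and then for at least two more units of time. By \eqref{eq:steer}, $r\le3|u|/2$ throughout, and $r\le|u|/2$ at the time $t_*$ reached. Choose $u_0\in(0,1/32]$ so small that $|s|\le1$ up to that time. For any interval $J\subset[t_*,\infty)$, the sum $\sum_{t_k\in J}\gamma_k$ differs from the length of $J$ by at most $1/4$.

\head{Choice of cells.} For a cell $I$, let $I^-$ and $I^+$ be the adjacent intervals of the same length, to its left and right. Call $I^-\cup I\cup I^+$ its \emph{triple}. By Lemma \ref{lem:cells}, the heavy cells have infinite total weight. Discard those whose triple is not contained in $[t_*,\infty)$. There are at most $t_*+2$ of them per level, so their total weight is finite.

Scan the others by increasing level, and from left to right within a level. Keep a cell if its triple is disjoint from all triples kept before. The triple of a kept cell $I$ meets at most five triples of each level greater than or equal to its own. It therefore accounts for a weight of at most $10a_I$. Hence the kept cells have disjoint triples and infinite total weight. Since they are heavy, we also get $\sum\gamma_k\eps_k=\infty$.

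\head{A stroke.} The run idles except during \emph{strokes}, which take place on kept cells in chronological order. Let $I$ be such a cell and $a=a_I\le1/8$. The \emph{mass} of an interval $J$ is $\sum_{t_k\in J}\gamma_k(\eps_k-a)_+$. Split $I$ into $1/a$ unit intervals, and let $J$ be the first one with mass at least $a^2/2$. It exists because $I$ is heavy. The part of $I$ from $J$ onward has mass at least $a/2$.

The stroke starts with the first iteration in $J$. The run has idled throughout $I^-$, so at that moment $r\le|u|/2$ and $|u|\le e^{1/4-1/a}/32\le a^2/8$. Choose $\sigma\in\{-1,1\}$ with $\sigma s\le0$. Until the end of $I$, update $u$ by
\[
\sigma u_{k+1}=\min\{a/4,\ \sigma u_k+\chi\gamma_k(\eps_k-a)_+\}.
\]
The constant $\chi\in[3/4,1]$ is chosen so that no $u_k$ vanishes, which excludes only finitely many values. This update is admissible. If $\eps_k\le a$, we do not select $u$. Otherwise we use the point $z=u_k+(u_{k+1}-u_k)/\gamma_k$, whose distance from the exact solution $0$ is at most $a/4+\eps_k-a\le\eps_k$. The stroke has three phases.

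\emph{During $J$} we take full steps. At the end of $J$, the value $\bar u=\sigma u$ is at least $\min\{a/4,\,3a^2/8-a^2/8\}=a^2/4$. Since $\sigma u$ is nondecreasing, $|u|\le\bar u$ throughout $J$. By \eqref{eq:full},
\[
r\le e^{1/16}\big(\tfrac12+\tfrac54\big)\bar u\le2\bar u
\]
during this phase and at its end.

\emph{During the rest of $I$} we take steering steps. As $|u|$ is nondecreasing, $r\le2|u|$ persists. At the end of $I$ we have $\sigma u=a/4$, because $3a/8-a^2/8\ge a/4$.

\emph{During $I^+$} we take steering steps and do not select $u$. Split $I^+$ into $1/(8a)$ intervals of length $8$. At the start of each, advance $\theta$ by $a^2/16$. The target moves by at most $a/4=|u|$, so $r\le3|u|$. By \eqref{eq:steer}, $r\le|u|/2$ at the end of that interval.

Thus the stroke advances $\theta$ by $a/128$, and idling can resume.

\head{Boundedness.} From the start of a stroke to the start of the next, $s$ travels a distance of at most
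\[
\frac{5a}4\Big(\frac2a+\frac14\Big)+\frac{5a}4\le3 .
\]
During $J$ it travels at most $25a/16<0.2$. Afterwards it moves only in the direction $\sigma$, and during $I^+$ it moves by at least $\frac{3a}4(\frac1a-\frac14)>0.7$. Its net displacement therefore has sign $\sigma$. By the choice of $\sigma$ and induction, $|s|\le3$ at the start of every stroke, and $|s|\le6$ always. Also $|v_i|\le1+r+|s|/4\le6$ and $\phi\in[0,\pi]$. So the run stays in the region announced above.

\head{Conclusion.} The kept cells have infinite total weight, so $\theta$ reaches its endpoint after finitely many strokes. We then idle until $W$ is constant on the cube of radius $|u|/2$ about $\Gamma(\theta)$. We continue to idle while $\phi$ slides according to \eqref{eq:slide} or its mirror image, with $\varrho_k=\min\{1,\gamma_k\eps_k\}$. Then we reverse the direction of $\theta$ and resume with the first kept cell whose triple lies entirely in the future. Only finitely many cells have been passed, so the argument repeats. The run makes infinitely many laps, and hence it fails. \qed

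\subsection{Proof of Theorem \ref{th:hol}}

We use laps and slides with $\lambda=1$. Let $\Psi$ denote a smooth function that is supported in the unit ball and equals $1$ on the ball of radius $1/2$.

\head{Part (a).} Let $r_k=\min\{\gamma_k^{1/(1-\nu)},(k+1)^{-1/(1+\nu)}\}$. This sequence is nonincreasing, and $R\triangleq\sum r_k^2<\infty$. Moreover $\sum r_k^{1+\nu}=\infty$. Otherwise monotonicity would give $(k+1)r_k^{1+\nu}\to0$, so that $r_k^{1+\nu}=\gamma_k^\kappa$ for large $k$, contrary to the hypothesis.

Take $W,\Gamma$ from Lemma \ref{lem:arc} for the exponent $\nu$, and take $\Gamma',c_0$ from the same lemma for the exponent $1$. Define
\[
x^k=(\Gamma(\theta_k),\phi_k,\zeta^k),\qquad\zeta^k=\sqrt R\ \Gamma'\Big(R^{-1}\sum_{l<k}r_l^2\Big).
\]
Here $(\theta_k,\phi_k)$ starts at $(0,0)$ and performs laps: at iteration $k$, either $\theta$ advances by $r_k^{1+\nu}$, or $\phi$ slides with $\varrho_k=r_k$. There are infinitely many laps.

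The last component keeps the iterates apart. Indeed, $\|\zeta^{k+1}-\zeta^k\|\le r_k$, and $\|\zeta^l-\zeta^k\|\ge c_0r_k$ for $l>k$. The closed balls of radius $c_0r_k/3$ about the points $x^k$ are thus pairwise disjoint.

Let $F_0(c,\phi,\zeta)=W(c)\cos\phi$ and $\xi^k=(x^k-x^{k+1})/\gamma_k-\nabla F_0(x^k)$. By construction, $\|\xi^k\|\le2r_k/\gamma_k\le2r_k^\nu$. Hence Lemma \ref{lem:glue} applies to
\[
f_k(x)=\ip{\xi^k}{x-x^k}\ \Psi\Big(\frac{3(x-x^k)}{c_0r_k}\Big).
\]
Let $\mathcal B$ be a closed ball containing all $x^k$, and set $F=F_0+\sum_kf_k+\operatorname{dist}(\cdot,\mathcal B)^2$ and $G=0$. Then (A1)--(A5) hold and $\nabla F(x^k)=\nabla F_0(x^k)+\xi^k$. This says that $x^{k+1}=x^k-\gamma_k\nabla F(x^k)$. No iterate is stationary, because $x^{k+1}\ne x^k$. Since $\xi^k\to0$, we have $\nabla F=\nabla F_0$ at every limit point, and the run fails.

\head{Part (b).} Take $W,\Gamma$ for the exponent $1$. The variables are $c\in\R^m$, $\phi,s\in\R$, and $u=(u_1,\dots,u_m)$ with $u_i\in\R^2$. Let $\mathbf n(t)=(\cos t,\sin t)$. For each \emph{dyadic} number $a\in\{1,\frac12,\frac14,\dots\}$ put
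\[
f_a(x)=a^\nu\,\Psi\Big(\frac{4(u,\,s-a)}a\Big)\sum_i\ip{u_i}{\mathbf n(c_i/a)}=a^{1+\nu}f_1(x/a).
\]
The supports lie in the disjoint slabs $|s-a|\le a/4$. By Lemma \ref{lem:glue}, $F=W(c)\cos\phi+\sum_af_a$ is bounded, has a bounded gradient, and satisfies (A3). Let $M=4+\sup\|\nabla F\|$. Let $G$ be $M\|u\|_1$ plus the sum of $(|x_j|-M)_+$ over the remaining coordinates. Our run keeps all coordinates in $[-4,4]$. There the exact solution for $u$ is $0$, and exact updates of the other coordinates are gradient steps.

\emph{A hop at scale $a$.} Suppose that at iteration $l$ we have $u=0$, $s=a$, $c=\Gamma(\theta)$ and $\phi\in\{0,\pi\}$. Let $\theta'$ be $\theta$ advanced by $a^2$, so that $\|\Gamma(\theta')-\Gamma(\theta)\|\le a$. Fix a smooth $\psi:\R\to[0,1]$ equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$. For $k\ge l$ prescribe
\begin{gather*}
c^k=\Gamma(\theta)+\psi(t_k-t_l)\big(\Gamma(\theta')-\Gamma(\theta)\big),\\
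\xi^k=\frac{c^k-c^{k+1}}{\gamma_k}-\cos\phi\,\nabla W(c^k),\qquad
u_i^k=a^{1-\nu}\xi_i^k\,\mathbf n'(c_i^k/a).
\end{gather*}
This is consistent with $u^l=0$, since $\gamma_l\le1$. The hop ends at the first $k$ with $t_k\ge t_l+2$. There $c^k=\Gamma(\theta')$ and $u^k=0$, and less than three units of time have passed.

We have $\|c^{k+1}-c^k\|\le Ca\gamma_k$ and $\|\xi^k\|\le Ca$. Also $\|\xi^{k+1}-\xi^k\|\le Ca(\gamma_k+\gamma_{k+1})\le2Ca\gamma_k$. Hence, for a constant $C_1\ge1$ depending only on $m$, $W$ and $\psi$,
\begin{equation}\label{eq:hop}
\|u^k\|+\|u^{k+1}-u^k\|/\gamma_k\le C_1a^{2-\nu}.
\end{equation}
Fix a dyadic $\bar a$ with $C_1\bar a^{1-\nu}<1/8$, and let $a\le\bar a$. Then the cutoff in $f_a$ equals $1$ near $x^k$. Therefore
\[
\nabla_cF(x^k)=\cos\phi\,\nabla W(c^k)+\xi^k=(c^k-c^{k+1})/\gamma_k,\qquad\partial_sF(x^k)=\partial_\phi F(x^k)=0 .
\]
So $c$, $s$ and $\phi$ are updated exactly. By \eqref{eq:hop}, the prescribed update of $u$ needs an error of at most $C_1a^{2-\nu}$.

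\emph{The schedule.} Let $\eps(t)=\eps_k$ on $[t_k,t_{k+1})$. This function is positive and nonincreasing. Let $a_k$ be the largest dyadic $a\le\bar a$ with $C_1a^{2-\nu}\le\eps(t_k+2)$. Then $\{a_k\}$ is nonincreasing, a hop at scale $a_k$ starting at iteration $k$ respects the tolerances, and
\begin{equation}\label{eq:div}
\sum_k\gamma_ka_k^2\ge C^{-1}\int_2^\infty\min\{1,\eps(t)^p\}\,dt=\infty .
\end{equation}
Start from $c=0$, $\phi=0$, $u=0$, $s=\bar a$. Outside hops, $u=0$ and $c=\Gamma(\theta)$, so exact updates leave $u$, $c$ and $s$ unchanged. When neither a hop nor a slide is in progress, we apply the first of the following rules that is applicable.

\noindent$\bullet$ If $\theta$ has reached its endpoint, slide with $\varrho_k=\min\{1,\gamma_k\eps_k\}$ and reverse the direction of $\theta$.

\noindent$\bullet$ If $s_k>a_k$, use an error in $s$ to set $s_{k+1}=\max\{a_k,\,s_k-\gamma_k\eps_k\}$.

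\noindent$\bullet$ If $s_k=a_k$, make a hop at scale $a_k$.

Since $s_k\ge a_k$ always holds, one of the rules applies. Iterations governed by the second rule contribute a finite amount to \eqref{eq:div}. Indeed, those with $s_{k+1}>a_k$ satisfy $\gamma_ka_k^2\le\gamma_k\eps_k=s_k-s_{k+1}$, and those with $s_{k+1}=a_k$ occur at most once for each dyadic value. A hop at scale $a$ contributes at most $3a^2$ and advances $\theta$ by $a^2$. By \eqref{eq:div}, $\theta$ therefore always reaches its endpoint in finite time, and the run makes infinitely many laps.

Finally, to prevent termination in (S.1), append a coordinate $\zeta$, add $\zeta^2/4$ to $F$, and update $\zeta$ exactly from $\zeta_0=1$. It never vanishes, so no iterate is stationary, and the run fails. \qed

\end{document}
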